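# The Optimal Data-Dependent Range of P-Stationarity for the $L_{0/1}$ Soft-Margin SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the support vector machine with $L_{0/1}$ soft-margin loss look for P-stationary points, which depend on a proximal parameter $\gamma$. Wang, Shao, Zhou, Zhang and Xiu stated that a global minimizer is P-stationary for $\gamma$ below a spectral constant, provided the data matrix has full column rank. Later work removed the rank condition, but with a $\gamma$ that depends on the unknown minimizer. We show that the spectral range fails on every linearly inseparable training set once the penalty $C$ is large. We replace it by a range that needs no rank condition and is computed from the data by convex programming. We also prove a converse for each individual training set. Let $\Gamma$ be the largest range that remains valid when features are appended. If every affine classifier makes at least $\kappa\ge2$ errors, and $\kappa$ is attained, then
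$$\lim_{C\to\infty}C\,\Gamma=\tfrac12\nu^2\big(1-\sqrt{1-1/\kappa}\big)^2,$$
where $\nu$ is an affine invariant given by linear programs. Our range attains this limit. It is also asymptotically exact for fixed $C$ on noisy high-dimensional Gaussian data. A label-free version is optimal within a factor 4 when samples sufficiently outnumber features, and it strictly enlarges the spectral range in the one case where that range is valid.

## 1 Introduction

Support vector machines (SVM) [1] classify data by a hyperplane that balances a wide margin against the number of samples violating it. Let $\mathcal D=\{(x_i,y_i):i\in\mathbb N_m\}$ be a training set, where $\mathbb N_m=\{1,\dots,m\}$, $x_i\in\mathbb R^n$, $y_i\in\{-1,1\}$, and both labels occur. Let $X$ have rows $x_i^\top$, and put $A=\operatorname{diag}(y)X$ and $B=[A\ \ y]$. For $C>0$, the $L_{0/1}$-SVM is
$$\min_{w\in\mathbb R^n,\ b\in\mathbb R}\ f(w;b):=\tfrac12\|w\|^2+C\|u_+\|_0,\qquad u:=\mathbf 1-Aw-by. \tag{1}$$
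Here $\|u_+\|_0$ counts the *violated* samples, those with $u_i>0$.

Wang, Shao, Zhou, Zhang and Xiu [2] built an optimality theory for (1) on proximal stationary (P-stationary) points. Let $\lambda_H$ be the largest eigenvalue of $H^\top H$, where $H=\operatorname{diag}(I_n,0)B^+$. Their main result [2, Theorem 3.2] has two parts:

- (i) if $B$ has full column rank, a global minimizer is P-stationary with $0<\gamma<1/\lambda_H$;
- (ii) a P-stationary point is a local minimizer.

The range of $\gamma$ in (i) matters for computation. The limit of their alternating direction method with penalty $\sigma$ is P-stationary with $\gamma=1/\sigma$ [2, Theorem 4.1]. The method can therefore converge to a global minimizer only if $1/\sigma$ lies in the range of that minimizer.

This paper corrects and strengthens part (i). Its contributions are the following.

(C1) Read as a claim about every $\gamma<1/\lambda_H$, part (i) fails on each inseparable training set for large $C$. We give a range that is valid for all training sets and is computable before (1) is solved (Theorem 3.1). It is governed by the affine dependences between the two classes.

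(C2) We prove a matching converse for each training set on which at least two errors are unavoidable (Theorem 3.2). Our range survives the addition of any features. Just beyond it, one added feature produces a unique global minimizer that is not P-stationary. The ratio of the two bounds is explicit and tends to one as $C\to\infty$.

(C3) A second range depends on the features only (Theorem 3.3). It is optimal within a factor 4 for every feature matrix with $m\ge4(n+2)$, under a bound on the norm of the minimizer. For $m=n+1$ it strictly contains the spectral range.

(C4) For Gaussian features with noisy labels, we find the optimal range together with its leading constant (Theorem 5.1). It exceeds the range obtained without using the features by the factor $n/(8\ln(m/n))$.

Section 2 reviews earlier work, and Section 3 states the optimality theory. Section 4 gives a finite algorithm for the new range. Section 5 treats Gaussian data, and Section 6 concludes. The proofs are in the Supplement.

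## 2 Related work

Two groups of results are relevant. The first concerns optimality conditions for the 0/1 loss.

- *Ranges that depend on the solution.* Zhou, Pan, Xiu and Qi [3, Theorem 3.3] proved that a local minimizer with linearly independent active constraints is P-stationary below a threshold. The threshold is formed from the minimizer's own residuals and multipliers. Lin, Yao and Liu [4] removed the rank condition, and showed that local minimizers are exactly the points that are P-stationary for some $\gamma>0$. Results of the same kind hold for sparse [5] and quadratic-surface [6] classifiers. These are the closest improvements of [2] known to us. They do not bound $\gamma$ from the data alone.
- *Structure of minimizers.* Zhang, Xiu and Qi identified the local minimizers of (1) with hard-margin solutions [7]. They also proved that a global minimizer exists without any bound on $b$ [8].

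The second group supplies ideas used in our proofs.

- *Single exchanges.* Beck and Eldar [9] showed, for sparsity constraints, that optimality under single exchanges gives stationarity with an improved step size.
- *Leave-one-out comparison.* Vapnik and Chapelle [10] compared dual solutions with and without one sample, through the distance from that sample to a constrained affine hull of the others. The quantity $\tau$ in Section 3.4 is a relative of their span.
- *Geometry of the data.* Our $\nu$ is a sign-constrained form of the null space constant of order one from compressed sensing [11]. The choice of labels in Theorem 3.3 follows Soberón's construction of Radon partitions with tolerance [12]. The Gaussian estimates use Gordon's escape theorem [13] and the known fact that a Gaussian polytope contains a ball of radius of order $\sqrt{\ln(m/n)}$ (due to Gluskin; see [14]).

## 3 Optimality Theory of $L_{0/1}$-SVM

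Throughout, write
$$\mathcal K:=\{a\in\mathbb R^m:a\ge0,\ \langle y,a\rangle=0\},\qquad \Psi(a):=\|a\|_1-\tfrac12\|A^\top a\|^2 .$$
For a number $W\ge0$, put $\overline W:=\sqrt{W^2+2C}$. The optimal value of (1) is $f^*$.

### 3.1 Minimizers and P-Stationary Points

For $S\subseteq\mathbb N_m$, let $Q(S)$ be the hard-margin problem
$$\min\{\tfrac12\|w\|^2:\ u_j\le0\ \text{ for } j\in S\}.$$
We use the following facts from quadratic programming. The value of $Q(S)$ is the supremum of $\Psi(a)$ over all $a\in\mathcal K$ supported in $S$, and it is $+\infty$ if $Q(S)$ is infeasible. If $Q(S)$ is feasible, both optima are attained. A primal solution and a dual solution $\alpha$, called its *multiplier*, satisfy
$$\alpha\in\mathcal K,\qquad w=A^\top\alpha,\qquad \alpha_ju_j=0\quad(j\in\mathbb N_m). \tag{2}$$
Summing the last equations gives $\|\alpha\|_1=\|w\|^2$.

The value $f^*$ is the minimum over $S$ of the value of $Q(S)$ plus $C(m-|S|)$, so it is attained. A point is a local minimizer of (1) if and only if it solves $Q(S)$ for its own set $S=\{j:u_j\le0\}$ [7].

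**Definition 3.1** (P-stationary point [2]). A point $(w;b)$ is P-stationary with $\gamma>0$ if some $\lambda\in\mathbb R^m$ satisfies
$$w+A^\top\lambda=0,\qquad\langle y,\lambda\rangle=0,\qquad\operatorname{prox}(u-\gamma\lambda)=u .$$
Here $\operatorname{prox}$ replaces the entries lying in $(0,\sqrt{2\gamma C}]$ by zero and keeps the others.

Put $\alpha=-\lambda$ and read the last equation entry by entry. P-stationarity is then equivalent to (2) together with
$$u_j\notin\big(0,\sqrt{2\gamma C}\,\big],\qquad\alpha_j\le\sqrt{2C/\gamma}\qquad(j\in\mathbb N_m). \tag{3}$$
In particular, it passes from $\gamma$ to every smaller parameter. The number $1/\lambda_H$ thus carries information only if part (i) of [2, Theorem 3.2] is read for all $\gamma<1/\lambda_H$, and we read it in this way.

When $B$ has full column rank, block inversion of $B^\top B$ shows that $1/\lambda_H$ is the least eigenvalue of $\sum_j(x_j-\bar x)(x_j-\bar x)^\top$, where $\bar x$ is the sample mean.

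**Example 3.1.** Let $n=1$, $C=1$, $X=(-1,-1,1,1,1)^\top$ and $y=(-1,-1,1,1,-1)^\top$. Then $B$ has full column rank and $1/\lambda_H=24/5$. Every classifier violates either sample 5 or both samples 3 and 4. Hence $(w;b)=(1;0)$ is the unique global minimizer, with value $3/2$. It has $u_5=2$, so (3) fails for all $\gamma\ge2$.

This failure is general. Fix one solution of each feasible $Q(S)$. For every $C$, one of these finitely many points is a global minimizer. If $\mathcal D$ is inseparable, each of them has an entry $u_i\in(0,U]$, with $U$ independent of $C$. That minimizer is not P-stationary for any $\gamma\ge U^2/(2C)$, whereas $1/\lambda_H$ does not depend on $C$.

### 3.2 First-Order Optimality Condition

Call $a\in\mathcal K\setminus\{0\}$ a *dependence* if $A^\top a=0$. A dependence describes a common point of the convex hulls of the two classes. By Gordan's theorem, a set $S$ supports a dependence if and only if no affine function $h$ has $y_jh(x_j)>0$ for all $j\in S$.

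**Definition 3.2.** Let
$$\nu:=\min\Big\{\frac{\|a\|_1}{\|a\|_\infty}:\ a\text{ is a dependence}\Big\},\qquad\kappa:=\min_{h\text{ affine}}\#\{j:\ y_jh(x_j)\le0\},$$
with $\nu=\infty$ for separable data. A pair of real numbers $\rho\ge2$, $\Lambda\ge0$ is *admissible* if for each $i$ there is an affine function $h_i$ with
$$\|\nabla h_i\|\le\Lambda,\qquad y_ih_i(x_i)\ge\rho-1,\qquad y_jh_i(x_j)\ge-1\quad(j\ne i). \tag{4}$$

By Farkas' lemma, the last two conditions in (4) are solvable if and only if $\rho a_i\le\|a\|_1$ for every dependence $a$. So a finite $\rho\ge2$ belongs to an admissible pair if and only if $\rho\le\nu$.

For inseparable data, let $\Lambda_*$ be the least $\Lambda$ for which $(\nu,\Lambda)$ is admissible. The numbers $\nu$ and $\Lambda_*$ are computed by $m$ linear and $m$ convex quadratic programs. Neither depends on $C$.

**Theorem 3.1.** *Let $(\rho,\Lambda)$ be admissible, and define*
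$$\theta(W):=\rho\,\frac{\overline W-W}{\overline W+\Lambda}.$$

*(i) Every global minimizer of (1) with $\|w^*\|\le W$ is P-stationary for all $0<\gamma<\theta(W)^2/(2C)$.*

*(ii) If $\Phi\ge\max\{f^*,C\}$, every global minimizer of (1) is P-stationary for all*
$$0<\gamma<\frac{\rho^2}{2C}\left(\frac{1-\sqrt{1-C/\Phi}}{1+\Lambda/\sqrt{2\Phi}}\right)^2. \tag{5}$$

The proof is in Supplement S.1. No condition on $m$, $n$ or the rank of $B$ is needed. One may take $\Phi=\max\{f(w^0;b^0),C\}$ for any available classifier $(w^0;b^0)$. A constant classifier gives $C$ times the size of the smaller class.

The pair $(2,0)$ is always admissible, with $h_i\equiv y_i$. It gives a baseline of order $1/(Cm^2)$ that ignores the features. The pair $(\nu,\Lambda_*)$ multiplies this baseline by about $(\nu/2)^2$ when $\Lambda_*^2\ll\Phi$. We show next that this is the exact gain.

### 3.3 Optimality of the Range

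An *augmentation* of $\mathcal D$ has the same labels and a feature matrix $[X\ Z]$, where $Z$ has any number of columns, possibly none. Augmenting preserves admissible pairs and does not increase $f^*$. Hence the ranges of Theorem 3.1, computed from $\mathcal D$, hold for all its augmentations. Equivalently, they hold for every kernel matrix $K\succeq XX^\top$.

**Definition 3.3** (Optimal range). For $0<W\le\infty$, let $\Gamma(W)$ be the supremum of those $\gamma$ for which, in every augmentation of $\mathcal D$, every global minimizer with $\|w^*\|\le W$ is P-stationary with $\gamma$. Put $\Gamma:=\Gamma(\infty)$.

**Theorem 3.2.** *Let $\mathcal D$ be any training set with $\kappa\ge2$.*

*(i) If $0<W^2<2C(\kappa-1)$, then*
$$\frac{\nu^2}{2C}\left(\frac{\overline W-W}{\overline W+\Lambda_*}\right)^2\ \le\ \Gamma(W)\ \le\ \frac{\nu^2}{2C}\left(\frac{\overline W-W}{\overline W}\right)^2. \tag{6}$$
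*For each $\gamma$ above the right-hand side, some augmentation by one feature has a unique global minimizer, which satisfies $\|w^*\|=W$ and is not P-stationary with $\gamma$. If $B$ has full column rank, so does the augmented matrix.*

*(ii) For every $C>0$,*
$$C\,\Gamma\le\tfrac12\nu^2\big(1-\sqrt{1-1/\kappa}\big)^2, \tag{7}$$
*and $C\,\Gamma$ converges to the right-hand side as $C\to\infty$.*

The proof is in Supplement S.2.

**Remark 3.1.** Three comments help in reading Theorem 3.2.

- The two sides of (6) differ by the factor $(1+\Lambda_*/\overline W)^2$. This is close to one when either $C$ or $W^2$ is large compared with $\Lambda_*^2$.
- We have $\nu=2$ exactly when some sample lies in the convex hull of the opposite class. Then $\Lambda_*=0$, the two sides of (6) agree, and the features give no gain over the baseline. Section 5 shows that $\nu$ is large for high-dimensional Gaussian data.
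- The converse keeps all the given features and labels, but it adds one feature. It does not assert that the minimizers of $\mathcal D$ itself fail to be P-stationary above (6).

### 3.4 Extension

The constant $1/\lambda_H$ does not depend on the labels. We now give a range with the same property. For $L>0$, define
$$\tau(L):=\inf\left\{\frac{C+\frac12\|X^\top\xi\|^2}{\|\xi\|_\infty}:\ \langle\mathbf 1,\xi\rangle=0,\ 0<\|\xi\|_1\le L\right\},\qquad G(W):=\frac{\tau(2W^2+2C)^2}{2C}.$$
Substituting $\xi=c/r$ shows that $\tau(L)$ is the least value among the $m$ convex programs
$$\min_{c,\ r>0}\Big\{Cr+\frac{\|X^\top c\|^2}{2r}:\ c_i=1,\ \langle\mathbf 1,c\rangle=0,\ \|c\|_1\le Lr\Big\},\qquad i\in\mathbb N_m .$$
Let $d$ be the least distance from a sample to the affine hull of the other samples.

**Theorem 3.3.** *Let $X$ be any feature matrix and let $0<W<\infty$.*

*(i) For every labelling, $\Gamma(W)\ge G(W)\ge d^2$. If $m=n+1$ and $B$ is invertible, then $d^2\ge\frac{m}{m-1}\cdot\frac1{\lambda_H}$.*

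*(ii) If $m\ge4(n+2)$ and $W^2+2C\le Cm/70$, then some labelling has $\Gamma(W)\le4G(W)$.*

The proof is in Supplement S.3. Since $f^*\le Cm/2$, the choice $W^2=Cm$ in part (i) covers all global minimizers.

We can now say exactly when the spectral range holds for all labels and all $C$. Suppose that $B$ has full column rank. If $m=n+1$, the range holds, and part (i) enlarges it. If $m\ge n+2$, Radon's theorem provides an inseparable labelling, and the range fails by Section 3.1.

## 4 Finite Algorithm

The proof of Theorem 3.1 shows that a residual violating (3) yields a descent step. This leads to the following method.

> **Algorithm 1.** Take $(w^0;b^0)$, put $\Phi=\max\{f(w^0;b^0),C\}$, and choose $\gamma$ satisfying (5). Set $S=\{j:u^0_j\le0\}$.
>
> 1. Compute a solution $(w;b)$ of $Q(S)$, and reset $S=\{j:u_j\le0\}$.
> 2. If some $i$ has $0<u_i\le\sqrt{2\gamma C}$, add one such $i$ to $S$ and go to step 1.
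> 3. Otherwise return $(w;b)$.

**Theorem 4.1.** *Algorithm 1 solves at most $1+\|u^0_+\|_0$ hard-margin problems, all of them feasible. It returns a local minimizer that is P-stationary with the prescribed $\gamma$ and satisfies $f(w;b)\le f(w^0;b^0)$.*

The proof is in Supplement S.4. The returned point need not be a global minimizer.

## 5 Gaussian Data

Let the pairs $(x_j,y_j)$ be independent copies of $(x,y)$, where $x\sim N(0,I_n)$ and
$$r\le\mathbb P(y=1\mid x)\le1-r$$
for a fixed $r\in(0,1/2]$. This covers any labelling rule followed by random flips at rate $r$. The law of the labels may vary with $m$ and $n$. Let
$$R:=\inf_{h\text{ affine}}\mathbb P\big(yh(x)\le0\big)\in[r,1/2].$$
We write $o_P(1)$ for a quantity that tends to zero in probability.

**Theorem 5.1.** *Fix $C>0$, and suppose that $m/n\to\infty$ and $n/\ln(m/n)\to\infty$.*

*(i) We have $\Lambda_*=o_P(1)$ and $\nu^2=(1+o_P(1))\dfrac{n}{2\ln(m/n)}$.*

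*(ii) The optimal range is*
$$\Gamma=(1+o_P(1))\,\frac{n}{16\,C\,R^2m^2\ln(m/n)} .$$
*The range (5) with $(\rho,\Lambda,\Phi)=(\nu,\Lambda_*,f^*)$ has the same asymptotic value.*

*(iii) There is a constant $c>0$, depending only on $C$, with the following property. With probability tending to one, every global minimizer of $\mathcal D$ itself is P-stationary for all*
$$0<\gamma\le\frac{c\,n}{\ln(m/n)\,\big(m^{2/3}+n\ln(m/n)\big)^2}.$$

The proof is in Supplement S.5. Part (iii) gives a larger range than part (ii), because the minimizers of $\mathcal D$ have smaller norm than those of its worst augmentation. We do not claim that part (iii) is sharp.

## 6 Conclusion

The range of P-stationarity of the global minimizers of the $L_{0/1}$-SVM is controlled by the affine dependences between the classes. The spectral constant $1/\lambda_H$ gives a range valid for all labels and penalties only when $m=n+1$. Our range needs no rank condition and can be computed from the data. On every training set with $\kappa\ge2$, it is asymptotically optimal among the ranges that survive the addition of features.

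Two questions remain open. One is the exact order of the range for Gaussian data without augmentation. The other is a converse to Theorem 3.3(i) when $m<4(n+2)$.

## Supplement

By (3), a local minimizer with multiplier $\alpha$ is P-stationary for all $\gamma<\vartheta^2/(2C)$ as soon as the number $\vartheta>0$ satisfies
$$u_i\notin(0,\vartheta)\quad\text{and}\quad\alpha_i\le2C/\vartheta\qquad\text{for all }i. \tag{8}$$

### S.1 Proof of Theorem 3.1

**Lemma S.1.** *Let $(\rho,\Lambda)$ be admissible and $W\ge0$. Let $(w;b)$ be a local minimizer with multiplier $\alpha$. Put $\omega=\|w\|$ and $S=\{j:u_j\le0\}$.*

*(a) If $\omega\le\overline W$, then $\alpha_i\le2C/\theta(W)$ for all $i$.*

*(b) If $\omega\le W$ and $0<u_i<\theta(W)$, then $Q(S\cup\{i\})$ has value less than $\frac12\omega^2+C$.*

*Proof.* (a) By (2) and (4),
$$\Lambda\omega\ge\langle w,\nabla h_i\rangle=\sum_j\alpha_jy_jh_i(x_j)\ge\rho\alpha_i-\|\alpha\|_1=\rho\alpha_i-\omega^2 .$$
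Thus $\alpha_i\le\overline W(\overline W+\Lambda)/\rho$, and
$$\alpha_i\theta(W)\le\overline W(\overline W-W)\le\overline W^2-W^2=2C .$$

(b) Since $\overline W-W=2C/(\overline W+W)$, the function $\theta$ is decreasing. Hence $u_i<\theta(\omega)\le\rho$. Let $g(x)=\langle w,x\rangle+b$, and put
$$s=\frac{\rho}{\rho-u_i}>1,\qquad g'=sg+(s-1)h_i .$$
For $j\in S$ we have $y_jg'(x_j)\ge s-(s-1)=1$. Also
$$y_ig'(x_i)\ge s(1-u_i)+(s-1)(\rho-1)=s(\rho-u_i)-\rho+1=1 .$$
So $g'$ is feasible for $Q(S\cup\{i\})$.

The inequality $u_i<\theta(\omega)$ says that $1/s>(\omega+\Lambda)/(\overline\omega+\Lambda)$. Therefore
$$\|\nabla g'\|\le s(\omega+\Lambda)-\Lambda<\overline\omega=\sqrt{\omega^2+2C}.\qquad\square$$

Now let $(w;b)$ be a global minimizer. The conclusion of (b) is impossible, since it would give a point with a smaller value of $f$. If $\omega\le W$, then (8) holds with $\vartheta=\theta(W)$. This proves (i).

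For (ii), take $W^2=2\Phi-2C$. Then $\omega^2\le2\Phi=\overline W^2$, so (a) applies. If some sample is violated, then $\frac12\omega^2+C\le\Phi$. In that case $\omega\le W$, and (b) excludes $0<u_i<\theta(W)$. So (8) holds again. Finally, $\theta(W)^2/(2C)$ equals the bound in (5). $\square$

### S.2 Proof of Theorem 3.2

(i) The lower bound is Theorem 3.1(i), applied to each augmentation.

For the upper bound, choose a dependence $a$ and an index $i$ with $a_i=1$ and $\|a\|_1=\nu$. Fix $t$ with
$$\nu\big(1-W/\overline W\big)<t<\nu .$$
Append the feature
$$z_j=\frac{y_j}{W}\quad(j\ne i),\qquad z_i=\frac{(1-t)y_i}{W}. \tag{9}$$
Write a point of the augmented problem as $(v;sW;b)$, and put $h(x)=\langle v,x\rangle+b$. Its margins are
$$1-u_j=y_jh(x_j)+s\quad(j\ne i),\qquad1-u_i=y_ih(x_i)+s(1-t). \tag{10}$$
The point $p^*=(0;W;0)$ has $u_i=t$ and $u_j=0$ for $j\ne i$. Its value is $\frac12W^2+C<C\kappa$. We show that any point with value at most $\frac12W^2+C$ equals $p^*$.

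Such a point violates fewer than $\kappa$ samples. By the definition of $\kappa$ and Gordan's theorem, its set $S=\{j:u_j\le0\}$ supports a dependence of $\mathcal D$. Let $c$ be any dependence supported in $S$. Summing (10) with weights $c_j$ eliminates $h$ and gives
$$s\big(\|c\|_1-tc_i\big)\ge\|c\|_1 . \tag{11}$$
Since $t<\nu$ and $\nu c_i\le\|c\|_1$, we have $0<\|c\|_1-tc_i\le\|c\|_1$. Hence $s\ge1$.

Suppose that no sample is violated. Then (11) applies to $c=a$, so
$$s\ge\frac{\nu}{\nu-t}>\frac{\overline W}{W}.$$
The value then exceeds $\frac12\overline W^2=\frac12W^2+C$, a contradiction.

So some sample is violated. The bound on the value now forces $s=1$, $v=0$, and exactly one violation. If $b\ne0$, then (10) shows that a whole class is violated. But each class has at least $\kappa\ge2$ members, as constant classifiers show. Thus $b=0$, and $p^*$ is the unique global minimizer.

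By (3), $p^*$ is not P-stationary for any $\gamma\ge t^2/(2C)$. Letting $t$ decrease to $\nu(1-W/\overline W)$ gives the upper bound in (6).

If $z_j$ were an affine function of $x_j$, that function would classify all samples $j\ne i$ correctly. This contradicts $\kappa\ge2$. So appending $z$ preserves full column rank.

(ii) We have $\Gamma\le\Gamma(W)$ for all $W$. Letting $W^2$ increase to $2C(\kappa-1)$ in (6) gives (7).

For the limit, take an affine $h$ attaining $\kappa$. Scale it so that $y_jh(x_j)\ge1$ on the other $m-\kappa$ samples. Then every augmentation has optimal value at most
$$\Phi=C\kappa+\tfrac12\|\nabla h\|^2 .$$
Hence $\Gamma$ is at least the bound in (5), with this $\Phi$ and $(\rho,\Lambda)=(\nu,\Lambda_*)$. As $C\to\infty$, we have $C/\Phi\to1/\kappa$ and $\Lambda_*/\sqrt{2\Phi}\to0$. The limit follows. $\square$

### S.3 Proof of Theorem 3.3

(i) Appending features cannot decrease $\tau$, so it suffices to treat $\mathcal D$ itself. Let $(w;b)$ be a global minimizer with $\omega=\|w\|\le W$, multiplier $\alpha$, and $S=\{j:u_j\le0\}$. Write $\tau=\tau(2W^2+2C)$, which is positive. We verify (8) with $\vartheta=\tau$.

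For $a\in\mathcal K$, expanding the square and using $w=A^\top\alpha$ gives
$$\Psi(a)=\tfrac12\omega^2+\langle a,u\rangle-\tfrac12\|A^\top(a-\alpha)\|^2 . \tag{12}$$
If moreover $\|a\|_1\le\omega^2+2C$, then $\xi=\operatorname{diag}(y)(a-\alpha)$ has zero sum and $\|\xi\|_1\le2W^2+2C$. Hence, for every $i$,
$$\tau\,|a_i-\alpha_i|\le C+\tfrac12\|A^\top(a-\alpha)\|^2 . \tag{13}$$

*Residuals.* Let $u_i>0$, so that $\alpha_i=0$. By global optimality, $Q(S\cup\{i\})$ has value at least $V:=\frac12\omega^2+C$. Thus some $a^0\in\mathcal K$ supported in $S\cup\{i\}$ has $\Psi(a^0)\ge V$.

Let $\sigma$ be the least positive number with $\Psi(\sigma a^0)=V$, and put $a=\sigma a^0$. At this first crossing, the derivative of $\Psi$ along the ray is nonnegative. This means $\|A^\top a\|^2\le\|a\|_1$. It follows that $V=\Psi(a)\ge\frac12\|a\|_1$, that is, $\|a\|_1\le\omega^2+2C$.

Since $\langle a,u\rangle\le a_iu_i$, relations (12) and (13) give
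$$a_iu_i\ge C+\tfrac12\|A^\top(a-\alpha)\|^2\ge\tau a_i .$$
The first inequality shows that $a_i>0$. Hence $u_i\ge\tau$.

*Multipliers.* Let $\alpha_i>0$, and let $a$ be a multiplier of $Q(S\setminus\{i\})$. The value of this problem is $\Psi(a)=\frac12\|a\|_1$. It is at most $\frac12\omega^2$, and by global optimality it is at least $\frac12\omega^2-C$.

Since $\langle a,u\rangle\le0$, identity (12) gives $\frac12\|A^\top(a-\alpha)\|^2\le C$. As $a_i=0$, inequality (13) yields $\tau\alpha_i\le2C$. This proves (8), and hence $\Gamma(W)\ge G(W)$.

*Comparison with $d$ and $\lambda_H$.* A zero-sum vector $\xi$ with $\beta=\|\xi\|_\infty>0$ has $\|X^\top\xi\|\ge\beta d$. Therefore
$$\tau\ge\inf_{\beta>0}\Big(\frac C\beta+\frac{\beta d^2}2\Big)=d\sqrt{2C},$$
so $G(W)\ge d^2$.

If $B$ is invertible and $\xi$ has zero sum, then $\operatorname{diag}(y)\xi=H^\top(X^\top\xi;0)$. Thus $\|\xi\|^2\le\lambda_H\|X^\top\xi\|^2$. The number $d$ equals $\|X^\top\xi\|$ for some zero-sum $\xi$ with an entry equal to 1. Any such $\xi$ has $\|\xi\|^2\ge m/(m-1)$. This proves the last claim of (i).

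(ii) Put $L=W^2+C$. Halving a vector that is feasible for $\tau(2L)$ shows that $\tau(L)\le2\tau(2L)$. There are finitely many labellings. It therefore suffices to find, for each $t>\tau(L)$, a labelling with $\Gamma(W)\le t^2/(2C)$.

*A sparse vector.* Choose a zero-sum $\xi$ and an index $i$ with
$$\|\xi\|_1\le L,\qquad t|\xi_i|>C+\tfrac12\|X^\top\xi\|^2 . \tag{14}$$
Among zero-sum vectors with the same $\xi_i$ and the same $X^\top\xi$, take one of least $\ell_1$ norm and, subject to this, of smallest support. It still satisfies (14).

The vectors $(x_j;1)$ with $j\ne i$ in its support are linearly independent. Otherwise, moving along a linear relation would remove an entry without increasing the norm. So $\xi$ has at most $n+2$ nonzero entries.

*The labels.* Put $y_j=\operatorname{sign}\xi_j$ on the support of $\xi$. The complement $J$ of the support has size $N\ge\max\{3m/4,\,3(n+1)\}$.

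Let $\operatorname{Ent}$ denote the binary entropy. Recall that $\sum_{l\le pN}\binom Nl\le2^{N\operatorname{Ent}(p)}$ for $p\le1/2$. By Sauer's lemma, the sets $\{h>0\}$ with $h$ affine induce at most
$$\sum_{l\le n+1}\binom Nl\le2^{N\operatorname{Ent}(1/3)}$$
sign patterns on $J$. Each pattern is within Hamming distance $N/100$ of at most $2^{N\operatorname{Ent}(1/100)}$ labellings of $J$. Since
$$\operatorname{Ent}(1/3)+\operatorname{Ent}(1/100)<0.9183+0.0808<1,$$
some labelling of $J$ is farther than $N/100$ from all these patterns. We use this labelling. Then every affine $h$ has $y_jh(x_j)\le0$ for more than $3m/400$ indices $j\in J$.

*The minimizer.* Append the feature (9). The point $p^*=(0;W;0)$ has $u_i=t$ and value $\frac12W^2+C\le Cm/140$. Consider any point $(v;sW;b)$.

- If $s<1$, then by (10) more than $3m/400>m/140$ samples are violated. The value exceeds that of $p^*$.
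- If $s\ge1$ and some sample is violated, the value is at least $\frac12W^2+C$.
- Let $s\ge1$ with no sample violated. Sum (10) with weights $|\xi_j|$. By (14), $\|\xi\|_1-t|\xi_i|\le W^2$, so
$$\begin{aligned}t|\xi_i|&\le\langle v,X^\top\xi\rangle+(s-1)\big(\|\xi\|_1-t|\xi_i|\big)\\&\le\tfrac12\|v\|^2+\tfrac12\|X^\top\xi\|^2+\tfrac12(s^2-1)W^2 .\end{aligned}$$
Together with (14), this gives $\frac12\|v\|^2+\frac12s^2W^2>\frac12W^2+C$.

Thus $p^*$ is a global minimizer with weight norm $W$. By (3), $\Gamma(W)\le t^2/(2C)$. $\square$

### S.4 Proof of Theorem 4.1

Put $W^2=2\Phi-2C$, so that $\sqrt{2\gamma C}<\theta(W)$. A solution of $Q(S)$ also solves the problem for the enlarged set obtained in step 1. Hence every iterate is a local minimizer.

The first problem is feasible, and its solution has $f\le f(w^0;b^0)\le\Phi$. Suppose that step 2 selects $i$ at an iterate with $f\le\Phi$. Then $\|w\|\le W$. By Lemma S.1(b), the next problem is feasible and $f$ strictly decreases. The number of violated samples also strictly decreases, which gives the bound on the number of problems solved.

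At termination, the first condition in (3) holds by the stopping rule. Since $\|w\|^2\le2\Phi=\overline W^2$, Lemma S.1(a) gives the second. $\square$

### S.5 Proof of Theorem 5.1

We use two published inequalities.

*Gordon's escape theorem* ([13]; see [11, Theorem 9.21]). Let $E$ be a nonempty closed subset of the unit sphere of $\mathbb R^m$. Put $\ell(E)=\mathbb E\max_{\xi\in E}\langle g,\xi\rangle$, where $g\sim N(0,I_m)$. For $t>0$,
$$\mathbb P\Big(\min_{\xi\in E}\|X^\top\xi\|\le\frac n{\sqrt{n+1}}-\ell(E)-t\Big)\le e^{-t^2/2}.$$

*Relative Vapnik–Chervonenkis inequality* ([15, Theorem 5.1]). Let $P$ be the law of $(x,y)$ and $P_m$ the empirical law. Suppose that a class of sets has at most $\mathcal N$ traces on any $2m$ points. With probability at least $1-2\delta$, every set $F$ in the class satisfies
$$|P_m(F)-P(F)|^2\le\eta\max\{P_m(F),P(F)\},\qquad\eta:=\frac{4\ln(4\mathcal N/\delta)}m . \tag{15}$$

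Apply (15), with $\delta=e^{-n}$, to the sets $\{(x,y):h(x)\in I_y\}$. Here $h$ is affine, and $I_1,I_{-1}$ are intervals, possibly empty or unbounded. Each such set is determined by four halfspaces. Sauer's lemma therefore gives
$$\eta=O\Big(\frac nm\ln\frac mn\Big)\to0 .$$
We work on the event (15). On it, $|P_m(F)-P(F)|\le\sqrt\eta$ and $P_m(F)\le2P(F)+\eta$. Moreover, every $F$ with $P(F)>\eta$ contains a sample.

Fix $\varepsilon\in(0,1/2)$. Put $T=\sqrt{2\ln(m/n)}$ and $T'=(1-\varepsilon)T$. By assumption, $T\to\infty$ and $\sqrt n/T\to\infty$.

(i) *Lower bound on $\nu$.* Let $\rho=(1-\varepsilon)\sqrt n/T$ and $E=\{\xi:\|\xi\|=1,\ \|\xi\|_1\le\rho\}$. For $\xi\in E$,
$$\langle g,\xi\rangle\le T\rho+\|(|g|-T)_+\| .$$
Let $\varphi$ be the standard normal density. Then
$$\mathbb E(|g_1|-T)_+^2\le2\varphi(T)\int_0^\infty s^2e^{-Ts}\,ds=\frac{4\varphi(T)}{T^3}\le\frac{2n}{mT^3}.$$
So $\ell(E)\le(1-\varepsilon+o(1))\sqrt n$. Gordon's theorem with $t=\varepsilon\sqrt n/2$ shows that $E$ misses the kernel of $X^\top$ with probability tending to one.

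For a dependence $a$, the unit vector $\operatorname{diag}(y)a/\|a\|$ lies in this kernel. Hence $\|a\|_1>\rho\|a\|\ge\rho\|a\|_\infty$, and $\nu\ge\rho$.

*A ball inside both classes.* For a unit vector $v$ and a label $\sigma$,
$$P\big(y=\sigma,\ \langle v,x\rangle\ge T'\big)\ge r\,\mathbb P(g_1\ge T')=(n/m)^{(1-\varepsilon)^2+o(1)} .$$
This eventually exceeds $\eta$, so each of these sets contains a sample. Therefore the convex hull of each class contains the ball of radius $T'$ about the origin. In particular, the data are inseparable.

A function $h_i$ in (4) is at least $-1$ on the positive class and at most $1$ on the negative class. So $|h_i|\le1$ on this ball, which gives $\Lambda_*\le1/T'\to0$.

*Upper bound on $\nu$.* We have $\|x_1\|=(1+o_P(1))\sqrt n$, so we may assume $\|x_1\|>T'$. Put
$$p=\frac{T'x_1}{\|x_1\|},\qquad\mu=\frac12\Big(\frac{\|x_1\|}{T'}-1\Big).$$
Then $x_1+\mu(-p)=(1+\mu)p$. Write $-p$ as a convex combination of the class of $x_1$, and $p$ as a convex combination of the other class. This produces a dependence $a$ with $a_1\ge1$ and $\|a\|_1=2+2\mu$. Hence $\nu\le1+\|x_1\|/T'$. Since $\varepsilon$ is arbitrary, (i) follows.

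(ii) By (15), $f^*/C\ge\kappa\ge m(R-\sqrt\eta)$.

Conversely, take an affine $h$ with $P(yh(x)\le0)\le R+\varepsilon$. If $h$ is constant, scale it so that $|h|=1$. Otherwise, scale it so that $\|\nabla h\|=m^{1/3}$. In both cases $P(|h(x)|<1)\le m^{-1/3}$. Therefore
$$f^*\le\tfrac12m^{2/3}+Cm\big(R+\varepsilon+m^{-1/3}+\sqrt\eta\big).$$
Since $R\ge r$ and $\varepsilon$ is arbitrary, both $\kappa$ and $f^*/C$ equal $(1+o_P(1))Rm$.

The bound in (5) with $(\rho,\Lambda,\Phi)=(\nu,\Lambda_*,f^*)$ is a lower bound for $\Gamma$, and (7) gives an upper bound. Both are
$$(1+o_P(1))\frac{\nu^2}{8CR^2m^2}.$$
Inserting (i) proves (ii).

(iii) Let $(w;b)$ be a global minimizer of $\mathcal D$ with $\omega=\|w\|>0$. Put
$$F=\{(x,y):1\le y(\langle w,x\rangle+b)<2\}.$$
This set lies over two slabs of width $1/\omega$, so $P(F)\le1/\omega$. The inequality $f(w;b)\le f(w/2;b/2)$ gives
$$\tfrac38\omega^2\le CmP_m(F)\le\frac{2Cm}\omega+Cm\eta .$$
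Thus every global minimizer has $\|w\|\le W$, where $W^2=O\big(m^{2/3}+n\ln(m/n)\big)$. The implied constant depends only on $C$.

For the pair $(\nu,\Lambda_*)$ we have
$$\theta(W)\ge\frac{\nu C}{\overline W(\overline W+\Lambda_*)} .$$
Theorem 3.1(i) and part (i) complete the proof. $\square$
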